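# Single-Round Cooperative Control of Multi-Channel Linear Systems and the Exact Limit of Local Linear Design

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents that share a plant should be able to stabilize it with little communication and without revealing their own models. This paper considers a jointly stabilizable and jointly detectable discrete-time system with a public state matrix $A$ and private input and output matrices. The self-organizing strategy of Duan, Liu, Lv and Wen is guaranteed to work when the number of communication rounds per sampling step exceeds a plant-dependent threshold. We give a periodic strategy that needs one round, even on time-varying digraphs with a known bound on the flooding time. Its gains need no exchange of model information if every eigenvalue of $A$ outside the closed unit disk has geometric multiplicity one. Otherwise one initial aggregation suffices.

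On every fixed strongly connected graph, this multiplicity condition is exact. If it holds, time-invariant linear controllers, each designed from $A$, the graph and one channel, stabilize all admissible systems. If it fails, no periodic linear controllers designed in this way do so, even with arbitrarily many rounds and a bounded number of advice bits. Finally, with point-to-point links, the messages of the periodic strategy depend on the honest agents' matrices only through sums over connected groups, up to an arbitrarily small statistical error.

**Index Terms**—Cooperative control, Self-organization, Limited model information, Privacy preservation

## I. Introduction

When several robots carry one load, each of them senses and drives only part of a common plant. Their cooperation uses communication twice: model information is exchanged to design the controllers, and signals are exchanged to run them. Both exchanges consume bandwidth and may expose private data. It is therefore important to know how much of each is necessary.

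### A. Related Works

Without communication, fixed modes can prevent stabilization [2], although periodic controllers remove some of them [3]. With communication, Park and Martins [4] and Liu *et al.* [5] obtained stabilizing linear time-invariant (LTI) controllers that exchange messages once per step. These controllers are designed from the complete model. Remark 1 of [5] regards centralized design as probably unavoidable without very restrictive assumptions.

Kim *et al.* [6] distributed the design in continuous time. Their agents exchange matrices to solve Lyapunov equations and use a large coupling gain. Later continuous-time schemes treat directed graphs [7], adaptive observers under strong detectability [8], and undisclosed feedback gains [9].

In discrete time, repeated consensus replaces the large gain. Duan *et al.* [1, Theorems 1 and 2] proved stability on a fixed undirected graph when the number of rounds per step exceeds a threshold $\bar M_1$, or $\bar M_2$ with their privacy mechanism. Their gains come from a preliminary consensus on the input and output matrices. Fioravanti *et al.* [10] run a finite-time consensus within each step and design the gains by token passing. For estimation alone, single-round observers are known, including mode-by-mode designs [11], [12] and designs for time-varying graphs [13].

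Design without model exchange was formalized by Langbort and Delvenne [14], who studied its performance loss under state feedback. Private summation by zero-sum masks was analyzed in [15], [16].

### B. Motivations

Among the discrete-time controllers above, the single-round ones are designed centrally. The self-organizing ones use many rounds and exchange model information. That exchange can itself leak: the first design message of agent $i$ in [1] is a positive multiple of $B^i(B^i)^\top$, which reveals the range of its input matrix $B^i$.

Two questions follow: 1) can private, self-organizing agents stabilize every admissible plant with one round per step; and 2) when can the design exchange be removed altogether?

### C. Contributions

Compared with [1], [5], [6] and [10], the results are as follows.

1. A periodic strategy replaces the thresholds $\bar M_1$ and $\bar M_2$ by one round, under the plant assumptions of [1]. The graph may be directed and time-varying, provided a bound on its flooding time is known (**Theorem 1**).
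2. On a fixed strongly connected graph, locally designed LTI or periodic linear controllers can stabilize all admissible channels if and only if no eigenvalue of $A$ with $|\lambda|>1$ has two independent eigenvectors (**Theorem 2**). This condition holds for generic $A$, and for every $A$ with spectral radius at most one. To our knowledge, neither direction was known.
3. With point-to-point links, the periodic strategy has an infinite-horizon statistical privacy guarantee against coalitions, which needs no additional rounds per step (**Theorem 3**).

The summation and masking tools are known. The main new ingredients are the gains of Lemma 1, the controllers built on them, and the converse in Theorem 2.

### D. Organization and Notations

Section II formulates the problem, Section III states the results, Section IV works out an example, and Section V concludes. The proofs are in the appendices.

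*Notations:* $X^\top$, $X^\dagger$, $\operatorname{im}X$ and $\rho(X)$ denote the transpose, Moore–Penrose inverse, range and spectral radius of $X$. Norms are Euclidean, and real subspaces are complexified when needed. We write

$$\rho_2(A)=\max\{|\lambda| : \dim\ker(A-\lambda I)\ge 2\},$$

with $\rho_2(A)=0$ if there is no such $\lambda$.

## II. Preliminaries and Problem Formulation

### A. System Model

Consider

$$s_{k+1}=As_k+\sum_{i=1}^N B^iu^i_k,\qquad y^i_k=C^is_k, \tag{1}$$

where $s_k\in\mathbb R^n$ and $N\ge2$. Agent $i$ measures $y^i_k$ and applies $u^i_k$. It knows $A$, $N$, its label, the time $k$, and its own *channel* $(B^i,C^i)$. Let $\mathcal B=[B^1,\dots,B^N]$ and $\mathcal C=\operatorname{col}(C^1,\dots,C^N)$, and define

$$R^i=[A^{n-1}B^i,\dots,AB^i,B^i],\qquad O^i=\operatorname{col}(C^i,C^iA,\dots,C^iA^{n-1}).$$

Fix a target rate $\gamma\in(0,1]$.

**Assumption 1.** Every eigenvalue of $A$ with $|\lambda|\ge\gamma$ is a controllable mode of $(A,\mathcal B)$ and an observable mode of $(\mathcal C,A)$.

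For $\gamma=1$, this is the joint stabilizability and detectability assumed in [1].

The network at step $k$ is a digraph $\mathcal G_k$. The sequence of graphs is fixed in advance but need not be known. In one *round*, each agent may send one message to each current out-neighbor. Links are reliable, and agents know their current out-neighbors. As in [1], real numbers are transmitted exactly.

**Assumption 2.** The agents know an integer $D$ with the following property. A message that starts at any agent at any step, and is forwarded by all its holders once per step, reaches every agent within $D$ steps.

A fixed strongly connected graph satisfies this with $D=N-1$. If the union of every $b$ consecutive graphs is strongly connected, one can take $D=(N-1)b$.

### B. Problem of Interest

A closed loop is *$\gamma$-stable* if its state is bounded by $c\gamma_1^k$ times its initial norm, for some $c>0$ and $\gamma_1<\gamma$. The first task is to achieve $\gamma$-stability with one round per step and no central designer. The second task needs two definitions, both for a fixed graph $\mathcal G$.

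**Definition 1.** A *periodic linear controller* of agent $i$ has a finite-dimensional memory and performs finitely many rounds per step. In each round, it sends linear functions of its memory and $y^i_k$. It then replaces the memory by a linear function of the memory, $y^i_k$ and the received messages. After the last round, $u^i_k$ is a linear function of the memory. All coefficients are periodic in $k$. The controller is *LTI* if the period is one.

**Definition 2.** Fix $A$ and $\mathcal G$. A design rule is *local* if the controller of agent $i$ depends only on $i$ and $(B^i,C^i)$. It uses *bounded advice* if the controller may also depend on a symbol from a fixed finite set, chosen as an arbitrary function of all channels. A rule is *$\gamma$-universal* if it gives a $\gamma$-stable closed loop for all channels satisfying Assumption 1.

A rule need not be continuous. Bounded advice covers every design protocol that exchanges a uniformly bounded number of bits.

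## III. Main Results

### A. Single-Round State Estimator and Controller Design

The agents communicate only through a procedure $\mathrm{SUM}_j[a^j]$. It takes a vector $a^j\in\mathbb R^n$ from each agent and returns $\sum_j a^j$ to all agents after $\tau$ steps. It has two stages.

- *Masking* [15], [16]. For $D$ steps, every agent sends an independent $\mathcal N(0,\sigma^2I_n)$ vector to each out-neighbor. Agent $j$ forms $\tilde a^j$ by adding the received masks to $a^j$ and subtracting the sent ones. Thus $\sum_j\tilde a^j=\sum_j a^j$.
- *Aggregation.* The vectors $\tilde a^1,\dots,\tilde a^N$ are flooded one after another, for $D$ steps each, and every agent adds them.

This gives $\tau=(N+1)D$, with one round per step and at most one $n$-vector per link. Sending the coordinates separately reduces each message to one scalar and multiplies $\tau$ by $n$.

On a fixed graph, one masking step suffices, and aggregation along known shortest-path trees gives $\tau=2D+1$. For a symmetric consensus matrix with known spectrum, finite-time averaging [17] gives $\tau\le N$. All results below hold for each variant.

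Each agent uses two gains $P^i,Q^i\in\mathbb R^{n\times n}$ and a common integer $d$, chosen in one of two ways.

*Local gains.* For an eigenvalue $\lambda$ of $A$, let $\Pi_\lambda$ be the spectral projector onto its generalized eigenspace, and put

$$V_{\lambda j}=(A-\lambda I)^j\Pi_\lambda\mathbb C^n,\qquad U_{\lambda j}=V_{\lambda j}\cap V_{\lambda,j+1}^\perp .$$

Then $\mathbb C^n=\bigoplus_{\lambda,j}U_{\lambda j}$. Let $E_{\lambda j}$ and $X^i_{\lambda j}$ be the orthogonal projectors onto $U_{\lambda j}$ and $(A-\lambda I)^j\Pi_\lambda\operatorname{im}R^i$, respectively. Set

$$P^i=\sum_\lambda\sum_{j=0}^{n-1}(E_{\lambda j}X^i_{\lambda j})^\dagger\,\Pi_\lambda,\qquad d=N. \tag{2}$$

Define $(Q^i)^\top$ by the same construction applied to $(A^\top,(C^i)^\top)$. No communication is needed.

**Lemma 1.** The gains (2) have the following properties, and the dual statements hold for $(Q^i)^\top$.

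(a) $P^i$ is real, and $\operatorname{im}P^i\subseteq\operatorname{im}R^i$.

(b) With respect to $\bigoplus U_{\lambda j}$, the matrices $A,P^1,\dots,P^N$ are simultaneously block triangular. On $U_{\lambda j}$, the diagonal block of $A$ is $\lambda I$, and that of $P^i$ is an orthogonal projector $J^i_{\lambda j}$.

(c) If $\lambda$ is a controllable mode of $(A,\mathcal B)$, then $\sum_iJ^i_{\lambda j}$ is positive definite on $U_{\lambda j}$.

(d) If $\lambda$ has geometric multiplicity one, then $\dim U_{\lambda j}\le1$. In this case, $P^i\Pi_\lambda=\Pi_\lambda$ if $\lambda$ is a controllable mode of $(A,B^i)$, and $P^i\Pi_\lambda=0$ otherwise.

Appendix A proves Lemma 1.

*Aggregate gains.* While applying zero input, the agents compute

$$\mathcal B\mathcal B^\top=\sum_iB^i(B^i)^\top,\qquad \mathcal C^\top\mathcal C=\sum_i(C^i)^\top C^i$$

column by column, using $2n$ calls of SUM. These are the matrices that [1] also computes. They determine $G=\sum_iR^i(R^i)^\top$ and $H=\sum_i(O^i)^\top O^i$. Set

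$$P^i=R^i(R^i)^\top G^\dagger,\qquad Q^i=H^\dagger(O^i)^\top O^i,\qquad d=1. \tag{3}$$

Both choices satisfy

$$R^i(R^i)^\dagger P^i=P^i,\qquad Q^i(O^i)^\dagger O^i=Q^i. \tag{4}$$

Once the gains are available, time is divided into epochs of $h=2n+2d\tau$ steps. Agent $i$ keeps a vector $z^i$ with an arbitrary initial value. At the start of an epoch, $z^i$ estimates the current state.

**Algorithm 1: One epoch for agent $i$.** The input is zero except in line 5.

1. During the first $n$ steps, stack the measurements into $Y^i$. Set $q^i=Q^i(O^i)^\dagger Y^i$.
2. For $l=1,\dots,d$, set $z^i\leftarrow\mathrm{SUM}_j\big[z^j/N+(q^j-Q^jz^j)/l\big]$.
3. Set $z^i\leftarrow A^hz^i$ and $p^i\leftarrow0$.
4. For $l=1,\dots,d$, set $p^i\leftarrow p^i-P^iz^i/l$, and then $z^i\leftarrow\mathrm{SUM}_j\big[z^j/N-P^jz^j/l\big]$.
5. During the last $n$ steps, apply the $n$ blocks of $(R^i)^\dagger p^i$ in order.

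**Theorem 1.** Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with the aggregate gains, or with the local gains if $\rho_2(A)\le\gamma$. Then, with one round per step,

$$\|s_k\|+\sum_i\|z^i_k\|\le c\gamma_1^k\Big(\|s_0\|+\sum_i\|z^i_0\|\Big)$$

for some $c>0$ and $\gamma_1<\gamma$. For a given $\tau$, these constants depend neither on the graph sequence nor on $\sigma$.

Appendix B proves Theorem 1.

**Remark 1.** Lines 2 and 4 are Richardson iterations. For a mode of geometric multiplicity one, the summed local gain equals the number of agents that can observe or control it. This number is unknown, but it lies in $\{1,\dots,N\}$ when $|\lambda|\ge\gamma$. One of the step sizes $1,1/2,\dots,1/N$ therefore cancels the mode exactly.

Communication cannot be dropped entirely: an unstable plant may have its only sensor at one agent and its only actuator at another.

### B. Exact Limit of Local Design

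The condition $\rho_2(A)\le\gamma$ is not an artifact of Algorithm 1.

**Theorem 2.** Fix a real matrix $A$, a rate $\gamma\in(0,1]$, and a strongly connected graph $\mathcal G$ with $N\ge2$ agents. The following statements are equivalent.

(i) $\rho_2(A)\le\gamma$.

(ii) There is a $\gamma$-universal local rule whose controllers are LTI and use one round per step.

(iii) There is a $\gamma$-universal rule with bounded advice whose controllers are periodic linear, with any orders, message sizes and numbers of rounds.

If $\mathcal G$ is undirected, messages of dimension $5n$ suffice in (ii).

Appendix C proves Theorem 2. For this class of controllers, the design exchange is thus either unnecessary or cannot be limited to any fixed number of bits. The gains (3) avoid the obstruction because they are computed from exchanged real numbers. The theorem makes no claim about nonlinear or aperiodic controllers.

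### C. Privacy Analysis of Algorithm 1

Let a coalition of honest-but-curious agents pool its information. Partition the other agents into *groups*. We require that, in every masking stage, each group is connected by the links among its own members, with directions ignored. On a fixed graph, the groups can be the components left after deleting the coalition.

The coalition's *view* consists of the graphs, its members' channels and variables $Y^i,z^i,p^i,u^i$, and every message in the network except the masks exchanged within a group. Hiding those masks requires point-to-point links. The *extended view* also contains the whole trajectory $s_0,s_1,\dots$, and hence every measurement the coalition could take.

Compare two instances with the same $A$, graphs, $s_0$ and coalition channels, and with all $z^i_0=0$. Let $\Delta^2$ be the sum, over all agents and all calls of SUM, of the squared distance between the arguments in the two instances. It does not depend on $\sigma$.

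**Theorem 3.** Suppose both instances use the same type of gains and satisfy the hypotheses of Theorem 1, and let $\sigma>0$. Then $\Delta<\infty$, and the following hold over the infinite horizon.

(a) With aggregate gains, suppose every group has the same sums of $B^i(B^i)^\top$ and of $(C^i)^\top C^i$ in both instances. Then the extended views are within total variation distance $N\Delta/(2\sigma)$.

(b) With local gains, suppose every group has the same sums of $P^i$ and of $Q^i$ in both instances. Then the views satisfy the same bound. So do the extended views if, in addition, the instances have the same matrices $B^i$.

Appendix D proves Theorem 3. Since $\sigma$ does not affect the closed loop, the bound can be made arbitrarily small without changing the trajectory.

**Remark 2.** If every eigenvalue of $A$ has geometric multiplicity one, Lemma 1(d) shows that the sums in (b) record only how many members of each group can control or observe each mode. With local gains, measurements taken during line 5 are outside the view and may reveal more about the matrices $B^i$. No privacy guarantee is claimed for the LTI controller of Theorem 2.

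### D. Robustness Analysis of Algorithm 1

**Corollary 1.** Add process and measurement noise to (1), with second moments at most $\kappa^2$ at every step. Under the hypotheses of Theorem 1,

$$\limsup_{k\to\infty}\mathbb E\|s_k\|^2\le c'\kappa^2,$$

where $c'$ is independent of $\kappa$ and $\sigma$.

The proof is at the end of Appendix B.

### E. Cost Analysis

Algorithm 1 saves rounds at the price of latency. It acts once per epoch, so its transients and noise gain can grow exponentially with $h$, and we claim no LQR optimality. With aggregate gains and tree aggregation, $h=2n+4D+2$. For local linear designs, latency of order $N$ is unavoidable even on a complete graph.

**Proposition 1.** Let $n=1$, $A=a$, $C^i=1$ and $B^i\in\{0,1\}$. Take any fixed graph and any local rule with single-round periodic linear controllers, started from $s_0=1$ and zero memory. For every $k\le(N-1)/2$, some choice with $\mathcal B\ne0$ gives

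$$|s_k|\ge\tfrac12(|a|/4)^k.$$

Appendix E proves Proposition 1. In particular, for $|a|>4$, every such rule has worst-case transients exponential in $N$.

## IV. Example

The transportation problem of [1, Section IV] can be evaluated in closed form. Four robots communicate over a directed ring, and

$$A=\begin{bmatrix}I_2&0.02I_2\\0&I_2\end{bmatrix},\qquad B^i=\frac15\begin{bmatrix}0\\b_i\end{bmatrix},\qquad b_i=\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\end{bmatrix},$$

with angles $\pi/4$, $\pi/3$, $\pi/2$ and $3\pi/4$. Robots 1 and 2 measure the two position coordinates, and the others measure nothing.

Here $\rho_2(A)=1$, so local gains apply. They give $P^i=I_2\otimes b_ib_i^\top$ and $\sum_iQ^i=I_4$. The eigenvalues of $\sum_iP^i$ are $2\pm\sqrt3/2$.

One masking step and three steps of circulating the masked values give $\tau=4$ and $h=40$. By (5) in Appendix B, the epoch map has spectral radius

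$$(3+4\sqrt3)/384\approx0.026,$$

or about $0.913$ per step. This uses one round per step and no design exchange, whereas the main simulation of [1] uses 20 rounds.

Now let robot 2 be curious. The other robots form one group. Replacing $(\theta_1,\theta_4)$ by $(\theta,\theta+\pi/2)$ preserves $b_1b_1^\top+b_4b_4^\top=I_2$ for every $\theta$. By Theorem 3(b), all these values of $\theta_1$ give nearly identical views when $\sigma$ is large. In contrast, the first design message in [1] determines $\theta_1$ modulo $\pi$.

## V. Conclusion

A periodic strategy with one round per step stabilizes every jointly stabilizable and detectable multi-channel system over networks with a known flooding time, with the privacy guarantees of Theorem 3. For periodic linear controllers on a fixed strongly connected graph, the design exchange can be removed exactly when $\rho_2(A)\le1$. The best transient performance of local designs remains open.

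## Appendix A: The Proof of Lemma 1

Let $E$ and $X$ be orthogonal projectors. The matrix $(EX)^\dagger$ has the same range and kernel as $XE$. Therefore

$$\operatorname{im}(EX)^\dagger\subseteq\operatorname{im}X,\qquad (EX)^\dagger=(EX)^\dagger E .$$

Moreover, $E(EX)^\dagger=EX(EX)^\dagger$ is the orthogonal projector onto $E\operatorname{im}X$.

(a) Conjugation exchanges the terms of $\lambda$ and $\bar\lambda$ in (2), so $P^i$ is real. The space $\operatorname{im}R^i$ is $A$-invariant, and $\Pi_\lambda$ is a polynomial in $A$. Hence $\operatorname{im}X^i_{\lambda j}\subseteq\operatorname{im}R^i$.

(b) Let $x\in U_{\lambda j}$. Then $Ax\in\lambda x+V_{\lambda,j+1}$. For fixed $\lambda$, the spaces $U_{\lambda j}$ are mutually orthogonal, so only one term of (2) acts on $x$:

$$P^ix=(E_{\lambda j}X^i_{\lambda j})^\dagger x\in\operatorname{im}X^i_{\lambda j}\subseteq V_{\lambda j}=\bigoplus_{j'\ge j}U_{\lambda j'} .$$

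Its component in $U_{\lambda j}$ is $E_{\lambda j}P^ix=J^i_{\lambda j}x$, where $J^i_{\lambda j}$ is the orthogonal projector onto $E_{\lambda j}\operatorname{im}X^i_{\lambda j}$.

(c) A mode is controllable exactly when its generalized eigenspace lies in the reachable subspace. Thus $\sum_i\Pi_\lambda\operatorname{im}R^i=V_{\lambda0}$. Applying $E_{\lambda j}(A-\lambda I)^j$ shows that the ranges of the projectors $J^i_{\lambda j}$ span $U_{\lambda j}$. Their sum is therefore positive definite.

(d) On $V_{\lambda0}$, the matrix $A$ has a single Jordan block. Hence $\dim U_{\lambda j}\le1$, and every proper invariant subspace of $V_{\lambda0}$ lies in $V_{\lambda1}$.

If $\lambda$ is controllable from channel $i$, then $\operatorname{im}X^i_{\lambda j}=V_{\lambda j}$. So $E_{\lambda j}X^i_{\lambda j}=E_{\lambda j}$, and $P^i\Pi_\lambda=\sum_jE_{\lambda j}\Pi_\lambda=\Pi_\lambda$. Otherwise $\operatorname{im}X^i_{\lambda j}\subseteq V_{\lambda,j+1}$, and $E_{\lambda j}X^i_{\lambda j}=0$ for all $j$. ∎

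## Appendix B: The Proofs of Theorem 1 and Corollary 1

Put $P=\sum_iP^i$, $Q=\sum_iQ^i$ and $\phi(x)=\prod_{l=1}^d(1-x/l)$.

After the first call in line 2, all $z^i$ coincide. Consider an epoch that starts with state $s$ and common estimate $z$, and let $e=s-z$.

By (4), $q^i=Q^is$. Iteration $l$ of line 2 therefore multiplies the estimation error by $I-Q/l$, so that line ends with $\hat z=s-\phi(Q)e$. Lines 3 and 4 end with $z^+=\phi(P)A^h\hat z$.

In line 4, each increment of $\sum_ip^i$ equals the increment of $z$. Hence $\sum_ip^i=z^+-A^h\hat z$. By (4), line 5 gives $s^+=A^hs+\sum_ip^i$. Consequently,

$$\begin{bmatrix}z^+\\e^+\end{bmatrix}=\begin{bmatrix}\phi(P)A^h&\phi(P)A^h(I-\phi(Q))\\0&A^h\phi(Q)\end{bmatrix}\begin{bmatrix}z\\e\end{bmatrix}. \tag{5}$$

We show that $\rho(\phi(P)A^h)<\gamma^h$. The other diagonal block follows by transposition, since $\rho_2(A^\top)=\rho_2(A)$.

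*Aggregate gains.* Here $\phi(P)=I-GG^\dagger$, and $\operatorname{im}G$ is the reachable subspace. The map $\phi(P)A^h$ annihilates $\operatorname{im}G$ and induces the same map as $A^h$ on $\mathbb R^n/\operatorname{im}G$. Its nonzero eigenvalues are thus $h$-th powers of uncontrollable modes. These modes have modulus below $\gamma$.

*Local gains.* For an integer $1\le m\le N$ and $x\in(m-1,m]$,

$$|\phi(x)|=\frac1{N!}\prod_{l=1}^{m-1}(x-l)\prod_{l=m}^N(l-x)<\frac{(m-1)!\,(N-m+1)!}{N!}\le1 .$$

Also $\phi(0)=1$. By Lemma 1(b), the matrix $\phi(P)A^h$ is block triangular. Its diagonal blocks are $\lambda^h\phi(J)$, where $J=\sum_iJ^i_{\lambda j}$ is Hermitian with spectrum in $[0,N]$. There are three cases.

- If $|\lambda|<\gamma$, then $\|\phi(J)\|\le1$.
- If $|\lambda|=\gamma$, then $J$ is positive definite by Lemma 1(c), so $\|\phi(J)\|<1$.
- If $|\lambda|>\gamma$, then $\lambda$ has geometric multiplicity one. By Lemma 1(c) and (d), each nonempty block $J$ is an integer in $\{1,\dots,N\}$, so $\phi(J)=0$.

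Every diagonal block therefore has norm below $\gamma^h$.

The state and the estimates within an epoch are fixed linear functions of their values at its start. Those up to the end of the first epoch are fixed linear functions of the initial data. Since SUM is exact, none of these maps involves the graphs or the masks. This proves Theorem 1.

With noise, the $z^i$ still coincide after every call. Recursion (5) and the states within an epoch gain fixed linear functions of that epoch's noise. The matrix in (5) is Schur stable, so the norms of its powers are summable. Minkowski's inequality then gives Corollary 1. ∎

## Appendix C: The Proof of Theorem 2

The implication (ii)⇒(iii) is immediate.

### (i)⇒(ii)

The construction combines Lemma 1 with cyclic projections [18] and predictor feedback [19].

*Reduction to a ring.* Choose a closed walk of length $L$ that visits every agent. Call its positions *stations* $1,\dots,L$, indexed modulo $L$. Each agent assigns its channel to one of its stations and zero channels to the others. It suffices to control this directed ring. On an undirected graph, a traversal of a spanning tree uses each directed link at most once.

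Let $P^a,Q^a$ be the local gains of station $a$. For any order of the factors,

$$\rho\Big(\prod_{a=1}^LA(I-P^a)\Big)<\gamma^L,\qquad \rho\Big(\prod_{a=1}^LA(I-Q^a)\Big)<\gamma^L. \tag{6}$$

Indeed, the first product has diagonal blocks $\lambda^L\prod_a(I-J^a_{\lambda j})$. A product of orthogonal projectors has norm at most one, and it preserves the norm of a vector only if every factor fixes that vector. By Lemma 1(c), the product of projectors thus has norm below one when $|\lambda|\ge\gamma$. When $|\lambda|>\gamma$, the block is scalar and one factor is zero. The second inequality follows by the same argument after transposition.

*Actuation.* Choose $K^a$ so that $A+B^aK^a$ is nilpotent on $\operatorname{im}R^a$. This is possible because the restricted pair is controllable. Station $a$ stores $w^a_k\in\mathbb R^n$ and, in coordinates, $\chi^a_k\in\operatorname{im}R^a$. The updates are

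$$\begin{aligned}
u^a_k&=K^a\chi^a_k,\\
\chi^a_{k+1}&=(A+B^aK^a)\chi^a_k+AP^aw^a_k,\\
w^{a+1}_{k+1}&=A(I-P^a)w^a_k+\mathbf 1_{\{a=L\}}v_k .
\end{aligned} \tag{7}$$

Station 1 generates $v_k$, as specified below, and adds it to the vector received from station $L$. Put $x_k=\sum_a(w^a_k+\chi^a_k)$ and $\eta_k=s_k-x_k$. Summing (7) and using (1) gives

$$\eta_{k+1}=A\eta_k-v_k. \tag{8}$$

*Delay lines.* At step $k+a-1$, station $a$ sends the partial sum $\sum_{a'\le a}(w^{a'}_k+\chi^{a'}_k)$ to its successor. Station 1 thus holds $x_k$ at step $k+L$. It forwards the signals $x$ and $v$ around the ring, so every station holds $x_k$ and $v_k$ by step $k+2L$.

Let $m=2L+n$. At step $t+m$, station $a$ knows $v_{t+j}$ and

$$C^a\eta_{t+j}=y^a_{t+j}-C^ax_{t+j},\qquad 0\le j<n.$$

By (8), a fixed linear combination of these values equals $O^a\eta_t$. By (4), the station obtains $Q^a\eta_t$. Only finite shift registers are involved, so these identities hold after a fixed number of steps, whatever the initial register contents.

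*Estimation and prediction.* Station $a$ holds an estimate $\hat\eta^a_t$ at step $t+m$ and sends its successor

$$\hat\eta^{a+1}_{t+1}=A\big[\hat\eta^a_t+Q^a(\eta_t-\hat\eta^a_t)\big]-v_t .$$

Station 1 sets

$$v_k=A^{m+1}\hat\eta^1_{k-m}-\sum_{j=1}^mA^jv_{k-j}. \tag{9}$$

All updates are LTI and locally designed. Each hop carries five $n$-vectors in one round: $w$, a partial sum, $x$, $v$ and $\hat\eta$.

*Stability.* Let $\varepsilon^a_t=\eta_t-\hat\eta^a_t$. After the initial steps, (8) and (9) give

$$\varepsilon^{a+1}_{t+1}=A(I-Q^a)\varepsilon^a_t,\qquad \eta_{k+1}=A^{m+1}\varepsilon^1_{k-m}.$$

By (6), the errors decay at a rate below $\gamma$. So do $\eta_k$ and $v_k=A\eta_k-\eta_{k+1}$. By (6) and (7), the same holds for every $w^a_k$. By nilpotency it holds for every $\chi^a_k$, and hence for $s_k=\eta_k+x_k$.

The registers hold delayed linear functions of these signals. Every trajectory of the finite-dimensional LTI closed loop therefore decays at a rate below $\gamma$, which proves (ii).

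### (iii)⇒(i)

Suppose a rule as in (iii) exists, and let $\lambda$ with $|\lambda|>\gamma$ have independent left eigenvectors $f$ and $g$. Take them real if $\lambda$ is real. Otherwise $f,g,\bar f,\bar g$ are independent.

For $\theta\in\mathbb R$, let $B(\theta)$ be the orthogonal projector of $\mathbb R^n$ onto $\{x:(f+\theta g)x=0\}$. Its complex left kernel is spanned by $f+\theta g$ and its conjugate. Hence $B(\theta)$ has constant rank and is continuous in $\theta$. For $\theta\ne\theta'$, the two left kernels intersect trivially, so $[B(\theta),B(\theta')]$ has rank $n$.

Let $\mathcal S(\theta,\theta')$ be the system with

$$B^1=B(\theta),\qquad B^2=B(\theta'),\qquad B^i=0\ \ (i>2),\qquad C^i=I_n\ \ \text{for all } i.$$

It satisfies Assumption 1 whenever $\theta\ne\theta'$.

Let $\Gamma(\theta)$ list the controllers that the rule assigns to agent 2 for the channel $(B(\theta),I_n)$, one for each advice symbol. The dimensions, periods and round counts in this finite list have only countably many possible values. They are therefore constant on an uncountable set $\Theta\subseteq\mathbb R$.

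Thus $\{(\theta,\Gamma(\theta)):\theta\in\Theta\}$ is an uncountable subset of a Euclidean space, and it contains a non-isolated point. We obtain $\theta_j\ne\theta_*$ with

$$\theta_j\to\theta_*,\qquad \Gamma(\theta_j)\to\Gamma(\theta_*).$$

Pass to a subsequence on which the advice for $\mathcal S(\theta_*,\theta_j)$ is constant. The controllers of all agents other than 2 are then independent of $j$, and the coefficients of agent 2 converge.

Let $F_j$ be the closed-loop transition matrix over a common period $p$. It is polynomial in the plant and controller coefficients. Hence $F_j\to F$, where $F$ is the transition matrix of a closed loop around $\mathcal S(\theta_*,\theta_*)$. Universality gives $\rho(F_j)<\gamma^p$, so $\rho(F)\le\gamma^p$.

In $\mathcal S(\theta_*,\theta_*)$, however,

$$(f+\theta_*g)s_{k+1}=\lambda(f+\theta_*g)s_k$$

for all inputs. Thus $\lambda^p$ is an eigenvalue of $F$, which contradicts $|\lambda|>\gamma$. ∎

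## Appendix D: The Proof of Theorem 3

The masks cancel, so all arguments of SUM are deterministic. They decay exponentially by Theorem 1, which gives $\Delta<\infty$.

*Deterministic signals.* In both cases, the two instances have the same coalition gains and the same group sums of $P^i$ and $Q^i$. In case (a), this holds because $R^i(R^i)^\top$ and $(O^i)^\top O^i$ are fixed linear functions of $B^i(B^i)^\top$ and $(C^i)^\top C^i$.

By the derivation of (5), the state $s$ at each epoch start agrees in the two instances, as does the common value $z$ after each call. The coalition's variables therefore agree too.

Every argument of SUM is one of

$$z/N+Q^i(s-z)/l,\qquad z/N-P^iz/l,$$

or, in case (a), a column of $B^i(B^i)^\top$ or $(C^i)^\top C^i$. Hence, in each call, the difference $\delta$ between the stacked arguments vanishes on the coalition and sums to zero on each group.

In case (a), the total input at step $t=0,\dots,n-1$ of line 5 is

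$$\sum_iB^iu^i=-\mathcal B\mathcal B^\top(A^{n-1-t})^\top G^\dagger z,$$

where $z$ is the value after line 3. The whole trajectories thus agree. In case (b) with equal matrices $B^i$, all $p^i$ agree, and the same conclusion follows.

*Random signals.* This step follows the Gaussian argument of [16]. Call a mask *outer* unless it is exchanged within a group. In both instances, the relevant view is the same function of the outer masks and the honest agents' masked values $\tilde a^i$. The outer masks have the same law in both.

Given the outer masks, the stacked honest masked values of different calls are independent Gaussian vectors. In one call, the covariance is $\sigma^2\mathcal L\otimes I_n$, where $\mathcal L$ is the Laplacian of the multigraph with one edge for each mask exchanged within a group. The means in the two instances differ by $\delta$. Since the groups are connected, $\delta\in\operatorname{im}(\mathcal L\otimes I_n)$.

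Every nonzero eigenvalue of $\mathcal L$ is at least $N^{-2}$. To see this, take a unit vector $x$ supported on one group and summing to zero. Two of its entries in that group differ by at least $N^{-1/2}$. They are joined by a path with fewer than $N$ edges, so the Cauchy–Schwarz inequality gives $x^\top\mathcal Lx\ge N^{-2}$.

The Kullback–Leibler divergence of one call is therefore

$$\frac{\delta^\top(\mathcal L^\dagger\otimes I_n)\delta}{2\sigma^2}\le\frac{N^2\|\delta\|^2}{2\sigma^2}.$$

Divergences add over independent calls, so the total is at most $N^2\Delta^2/(2\sigma^2)$. Data processing and Pinsker's inequality give the bound $N\Delta/(2\sigma)$. ∎

## Appendix E: The Proof of Proposition 1

We use the polynomial method of Boolean complexity [20]. Write $c_i=B^i\in\{0,1\}$. Pad memories and messages with zeros so that their dimensions do not depend on $c$.

The coefficients of agent $i$ depend only on $c_i$. With one round, each entry of a one-step closed-loop matrix is a sum of terms that depend on at most two coordinates of $c$, those of a sender and a receiver. Hence $s_k(c)$ is a sum of terms that each depend on at most $2k$ coordinates.

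Set $c_i=0$ for $i>2k+1$. Every term ignores at least one of the remaining coordinates, so

$$\sum_{c\in\{0,1\}^{2k+1}}(-1)^{c_1+\dots+c_{2k+1}}s_k(c)=0 .$$

Since $s_k(0)=a^k$, some $c\ne0$ satisfies $|s_k(c)|\ge|a|^k/2^{2k+1}$. ∎
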